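# The optimal Hölder exponent and pointwise penalty convergence for an obstacle problem with a curl constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work concerns the minimization of the curl energy in three dimensions under the constraint $|\operatorname{curl}u|\le1$. When there is no load, we prove that the curl of the solution is locally Hölder continuous with every exponent below $1/2$, with a constant independent of the boundary data. An explicit solution shows that no exponent above $1/2$ is possible. The Hölder estimate holds uniformly for the power penalty approximations once $\lambda^{-k}$ is small, where $\lambda$ and $k$ are the penalty parameters. Their curls therefore converge locally uniformly at the rate $\lambda^{-\gamma k}$ for every $\gamma<1/4$. For loads with a Hölder continuous vector potential we obtain smaller explicit exponents. The endpoint $1/2$ is left open.

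**Keywords.** Derivative constraints, variational inequalities, optimal regularity, power penalty method, Hencky plasticity, convergence rates.

## 1 Introduction

Obstacle problems with derivative constraints ask for a minimizer of an energy among the functions satisfying $g_1\le\mathcal Lu\le g_2$, where $\mathcal L$ is a differential operator. Motivated by gradient and curl constraints, Wang [21] proposed a power penalty method for discretizations of such problems. For strongly monotone Lipschitz operators and full-rank constraints he proved that the error is $O(\lambda^{-k})$, with a constant that depends on the number of unknowns [21, Remark 3.1]. How much pointwise accuracy survives mesh refinement depends on the regularity of $\mathcal Lu$. In this work we study that regularity for a curl constraint in three dimensions.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, let $a\in L^2(\Omega)^3$, and let $u_0\in H(\operatorname{curl};\Omega)$ satisfy $|\operatorname{curl}u_0|\le1$. We consider

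$$\min_{u\in u_0+H_0(\operatorname{curl};\Omega)}\int_\Omega\Big(\tfrac12|\operatorname{curl}u|^2-a\cdot\operatorname{curl}u\Big)dx \tag{1.1}$$

$$\text{subject to}\quad -1\le e\cdot\operatorname{curl}u\le1\quad\text{for all unit vectors }e. \tag{1.2}$$

The load is $\operatorname{curl}a$. Constraints of this kind bound the current density in a superconductor [4, 20]. Let $\mathcal K$ be the set of curls of the feasible fields, which is closed and convex in $L^2$. In terms of $j=\operatorname{curl}u$, (1.1)–(1.2) becomes the following problem.

**Problem 1.1** *Find $j\in\mathcal K$ such that $\int_\Omega(j-a)\cdot(\tilde j-j)\,dx\ge0$ for all $\tilde j\in\mathcal K$.*

The planar analogue is a gradient constraint. For gradient constraints there is the $W^{2,p}$ theory of Brezis and Stampacchia [6], and Caffarelli and Rivière [7] proved that the stress in elastoplastic torsion is locally Lipschitz. For $a=0$, the solution of Problem 1.1 is also the stress of scalar Hencky plasticity. Sobolev and partial regularity of such stresses go back to Seregin and to Bensoussan and Frehse; see [5, 13] and [2, Section 4]. Babadjian and Francfort [3] obtained continuity results in the plane. These works do not give a modulus of continuity in three dimensions.

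Our main result shows that the Lipschitz regularity of torsion fails for (1.1)–(1.2), and it identifies the exponent that replaces it. We write $[\,\cdot\,]_{\alpha,E}$ for the Hölder seminorm on $E$.

**Theorem 1.1** *Let $a=0$ and let $j$ solve Problem 1.1.*

*(i) For each $\alpha\in(0,1/2)$ there is a constant $C$, depending only on $\alpha$, such that $[j]_{\alpha,B_{R/2}(x)}\le CR^{-\alpha}$ whenever $B_R(x)\subset\Omega$.*

*(ii) There are a ball $\Omega$ and data $u_0$ for which $j$ is locally Lipschitz away from the centre, but is not Hölder continuous near the centre with any exponent greater than $1/2$.*

The proof studies the level surfaces of the dual potential. The slack of the constraint is almost subharmonic in space, while a bounded function of the multiplier is subharmonic on each level surface. By complementarity their product vanishes. We show that the product of their averages then decays almost linearly with the radius, and the exponent $1/2$ is a square root of this decay.

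The product inequality adapts Carleman's method, as used by Friedland and Hayman [12] and by Alt, Caffarelli and Friedman [1], to two phases of different dimensions. We also use De Giorgi's iteration and the logarithmic cutoff familiar from stable minimal surfaces [11].

Throughout, $B_r$ and $D_r$ are the ball and the planar disc of radius $r$ about the origin, $x=(x',x_3)$, and $\langle f\rangle_E$ is the mean of $f$ over $E$. Suprema and infima of functions are essential ones.

## 2 The penalty problem and its solvability

Put $v=\frac12(1-|j|^2)$. Formally, the KKT conditions of Problem 1.1 are

$$\operatorname{curl}\big((1-y)j-a\big)=0,\qquad y\le0,\quad v\ge0,\quad yv=0.$$

Following [21], we penalize the multiplier and replace the last three conditions by

$$-v+\lambda[y]_+^{1/k}=0,\qquad\lambda\ge1,\quad k\ge1.$$

With $\varepsilon=\lambda^{-k}$, this says that $v\ge0$, that $y=\varepsilon v^k$ where $v>0$, and that $y\le0$ where $v=0$. We eliminate $y$ by introducing

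$$\Phi(\xi)=\frac{|\xi|^2}2+\frac{\varepsilon}{k+1}\Big(\frac{1-|\xi|^2}2\Big)^{k+1},\qquad|\xi|\le1.$$

**Problem 2.1** *Find $j_\lambda\in\mathcal K$ such that $\int_\Omega(\nabla\Phi(j_\lambda)-a)\cdot(\tilde j-j_\lambda)\,dx\ge0$ for all $\tilde j\in\mathcal K$.*

We allow $\varepsilon=0$, which gives Problem 1.1. We have

$$\nabla\Phi(j)=(1-\varepsilon v^k)j,\qquad D^2\Phi(j)=(1-\varepsilon v^k)I+k\varepsilon v^{k-1}j\otimes j.$$

Hence $|D^2\Phi-I|\le2\varepsilon$ for all $k\ge1$. From now on $\varepsilon$ is below a small absolute constant. Then $\Phi$ is strongly convex, and Problem 2.1 has a unique solution.

Let $H(p)=\max_{|\xi|\le1}(p\cdot\xi-\Phi(\xi))$. We call $j$ a *model field* on a ball if

$$j=\nabla H(\nabla\phi),\qquad\operatorname{div}j=0$$

for some Lipschitz function $\phi$. The constants in our regularity estimates will not depend on the Lipschitz constant of $\phi$. By the next lemma it suffices to study model fields.

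**Lemma 2.1** *Let $j_0$ be divergence-free in a ball $B$, with $|j_0|\le1$. Let $\hat j$ minimize $\int_B\Phi(j)$ over*

$$\mathcal K_B=\Big\{j:\ |j|\le1,\ \int_B(j-j_0)\cdot\nabla g=0\ \text{ for all }g\in H^1(B)\Big\}.$$

*Then $\hat j$ is an $L^2(B)$-limit of model fields.*

PROOF. By Fenchel–Rockafellar duality [9],

$$\int_B\Phi(\hat j)=\sup_{g\in C^\infty(\bar B)}\int_B\big(\hat j\cdot\nabla g-H(\nabla g)\big).$$

Smooth data on a sphere satisfy the bounded slope condition. Thus $\int_BH(\nabla\phi)$ has a Lipschitz minimizer with $\phi=g$ on $\partial B$ [15, Chapter 1], and $\nabla H(\nabla\phi)$ is a model field. Replacing $g$ by $\phi$ does not decrease the integral in the supremum. Finally, strong convexity gives

$$\tfrac14|\hat j-\nabla H(\nabla\phi)|^2\le\Phi(\hat j)+H(\nabla\phi)-\hat j\cdot\nabla\phi.$$

We integrate this along a maximizing sequence. $\square$

We shall use the following standard facts [14, 17, 18]. Let $L=\operatorname{div}(b\nabla\,\cdot)$ in the unit ball of $\mathbb R^2$ or $\mathbb R^3$, where $b$ is symmetric and measurable and $|b-I|\le1/2$. Let $z\in H^1(B_1)$ and $r<1$.

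**E1.** If $z\in H_0^1(B_1)$ and $Lz$ is a finite measure, then $\|\nabla z\|_{L^{4/3}}\le C|Lz|(B_1)$.

**E2.** Let $z\ge0$. If $Lz\ge0$, then $\sup_{B_r}z\le C_r\|z\|_{L^1}$. If $Lz\le0$, then $\|z\|_{W^{1,4/3}(B_r)}+|Lz|(B_r)\le C_r\inf_{B_r}z$.

**E3.** If $Lz=m_1-m_2$ with non-negative measures $m_i\in H^{-1}$, then
$$\|z\|_{W^{1,4/3}(B_r)}+m_1(B_r)\le C_r\big(\|z\|_{L^1}+m_2(B_1)\big).$$

**E4.** If $Lz=0$, $p<\infty$ and $|b-I|$ is small in terms of $p$, then $\|\nabla z\|_{L^p(B_{1/2})}\le C_p\|\nabla z\|_{L^1}$.

For E3, subtract the potential of $m_2$ using E1, bound the resulting subsolution from above, and apply E2 to its distance from that bound.

## 3 Flatness of model fields

Let $j$ be a model field. We define

$$w=\frac1{\max\{1,|\nabla\phi|\}},\qquad q=w\nabla\phi=\nabla\Phi(j),\qquad P=\{|j|=1\}.$$

Off the active set $P$ we have $w=1$, so $v(1-w)=0$. Let $\nu=q/|q|$, with $\nu=0$ where $q=0$, and let $\nabla_T=(I-\nu\otimes\nu)\nabla$.

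**Lemma 3.1** *We have $j\in H^1_{\rm loc}$. Put $K=1_P\,(Dj)j$ and $Q=\operatorname{tr}\big((Dj)^2\big)$. Then the following hold.*

*(i) $K\cdot\nabla\phi=0$, $\nu\times\operatorname{curl}q=-K$ and $|\operatorname{curl}q|=|K|$.*

*(ii) $Q\ge0$, and $r^{-1}\int_{B_r}Q\le C\langle|j-c|^2\rangle_{B_{2r}}$ for every $c\in\mathbb R^3$, if $B_{2r}$ lies in the domain.*

*(iii) $\sigma:=\operatorname{div}K$ is a non-negative measure, and*
$$\operatorname{div}(M\nabla v)=\sigma-Q \tag{3.1}$$
*for a symmetric matrix $M$ with $|M-I|\le C\varepsilon$.*

*(iv) If $|e|=1$ and $s=q\cdot e$, then*
$$\operatorname{div}(N\nabla s+sK)=0, \tag{3.2}$$
*where $N=(D^2\Phi(j))^{-1}$ off $P$ and $N=I-j\otimes j$ on $P$. Moreover, $|\nabla s|\le|\nabla_Ts|+|K|$ on $P$.*

PROOF. Let $D^h$ be a difference quotient and $\eta$ a cutoff. We have $D^h\nabla\phi\cdot D^hj\ge\frac12|D^hj|^2$. Testing $\operatorname{div}D^hj=0$ with $\eta^2D^h\phi$ therefore shows that $j\in H^1_{\rm loc}$.

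The divergence of $q\times\nabla\phi=0$ gives $q\cdot\operatorname{curl}q=0$. The curl of $vq=v\nabla\phi$ gives $v\operatorname{curl}q=0$, because $\nabla v=0$ a.e. on $P$.

Off $P$, the matrix $Dq$ is thus symmetric, and $Dj=A\,Dq$ with $A=(D^2\Phi(j))^{-1}$. Hence $Q=|A^{1/2}Dq\,A^{1/2}|^2$ and $(Dj)e=A\nabla s$. Writing $D^2\Phi(j)j=c_0j$ with $|c_0-1|\le2\varepsilon$, we also find

$$(Dj)j=A(Dq)^\top j=-c_0A\nabla v.$$

We set $M=c_0A$.

Almost everywhere on $P$ we have $Dq=Dj$ and $(Dj)^\top j=0$. Together with $j\cdot\operatorname{curl}j=0$, this gives

$$Dj=S+K\otimes j,\qquad S=S^\top,\quad Sj=0,\quad K\cdot j=0.$$

So on $P$ we have $Q=|S|^2$, $\nabla s=Se+(K\cdot e)j$ and $(Dj)e=Se+sK$. This proves (i). It also proves (iv), since $(Dj)e$ is divergence-free.

From $\operatorname{div}j=0$ we obtain

$$Q=\operatorname{div}\big((Dj)j\big)=\operatorname{div}\operatorname{div}\big((j-c)\otimes(j-c)\big).$$

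This yields (ii). It also yields (3.1), because $(Dj)j=K-M\nabla v$. Now test (3.1) with $\zeta\chi$, where $0\le\zeta\in C_c^1$ and $\chi=(1-v/h)_+$. As $Q\ge0$ and $(K-M\nabla v)\cdot\nabla\chi\ge0$, we get

$$\int\chi\,(K-M\nabla v)\cdot\nabla\zeta\le0.$$

Letting $h\downarrow0$ shows that $\sigma\ge0$. $\square$

Let $\Sigma_t=\{\phi=t\}$. For a.e. $t$ this is, up to a null set, the reduced boundary of $\{\phi<t\}$, with normal $\nu$. The coarea formula reads

$$\int dt\int_{\Sigma_t}fw\,d\mathcal H^2=\int f|q|\,dx. \tag{3.3}$$

The function $w$ need not be weakly differentiable, but it has tangential derivatives. To see this, let $z_n$ be mollifications of $1/w$. Since $\operatorname{curl}(q/w)=0$ and $q\in H^1_{\rm loc}$, the commutator lemma [8, Lemma II.1] gives $\operatorname{curl}(z_nq)\to0$ in $L^2_{\rm loc}$. Taking the vector product with $\nu$, we find $|q|\nabla_Tz_n\to K/w$ in $L^2_{\rm loc}$.

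Put $w_n=1/z_n$. By (3.3), along a subsequence and for a.e. $t$, we have $w_n\to w$ a.e. on $\Sigma_t$ and

$$\nabla_Tw_n\to\nabla_Tw:=-wK\quad\text{in }L^1_{\rm loc}(\Sigma_t)\text{ and in }L^2_{\rm loc}(\Sigma_t,|q|\,d\mathcal H^2). \tag{3.4}$$

**Lemma 3.2** *For a.e. $t$, the formula $\sigma_t(\eta)=\int_{\Sigma_t}\nabla_Tw\cdot\nabla\eta$ defines a non-negative measure, and $\int\sigma_t\,dt=\sigma$. Furthermore, for a.e. $t$ and all $0\le\eta\in C_c^1$,*

$$\int_{\Sigma_t}\eta^2|K|^2\le4\int_{\Sigma_t\cap P}|\nabla\eta|^2,\qquad\int_{\Sigma_t}\eta|j|\le\int|\nabla\eta|\,dx, \tag{3.5}$$

$$\Big(\int_{\Sigma_t}\eta^2w^2|j|\Big)^{1/2}\le C\int_{\Sigma_t}\big(w|\nabla_T\eta|+\eta w|K|\big). \tag{3.6}$$

PROOF. For smooth $\chi\ge0$, (3.3) and Lemma 3.1 give

$$\int\chi(t)\sigma_t(\eta)\,dt=-\int K\cdot\nabla\big(\chi(\phi)\eta\big)\,dx\ge0.$$

Using a countable dense family of $\eta$, we obtain the assertions on $\sigma_t$. Passing to the limit in $\sigma_t(\eta^2z_n)\ge0$ gives $\int_{\Sigma_t}\eta^2|K|^2\le-2\int_{\Sigma_t}\eta K\cdot\nabla\eta$. This implies the first inequality in (3.5).

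Let $j_n$ be mollifications of $j$. They are divergence-free and bounded by 1, and for a.e. $t$ they converge to $j$ a.e. on $\Sigma_t$. The divergence theorem for $\eta j_n$ on $\{\phi<t\}$ gives the second inequality in (3.5).

Let $0\le f\in C_c^1$. By slicing [10, 4.2.1], $\Sigma_t\cap\{f>h\}$ is an integral current for a.e. $h>0$, and the mass $l(h)$ of its boundary satisfies $\int l(h)\,dh\le\int_{\Sigma_t}|\nabla_Tf|$. By the isoperimetric inequality [10, 4.2.10], this boundary also bounds a current of mass at most $Cl(h)^2$. After a projection, that current lies in the convex hull of the support of $f$.

The field $j_n$ has the same flux through both currents. Therefore $\int_{\Sigma_t\cap\{f>h\}}|j|\le Cl(h)^2$, and Minkowski's inequality gives

$$\Big(\int_{\Sigma_t}f^2|j|\Big)^{1/2}\le C\int_{\Sigma_t}|\nabla_Tf|.$$

Taking $f=\eta w_n$ and using (3.4), we obtain (3.6). $\square$

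**Lemma 3.3** *For each $\kappa>0$ there are $R$ and $\varepsilon_0>0$ such that every model field on $B_R$ with $\varepsilon\le\varepsilon_0$ satisfies*

$$\int\eta|K|\,dx\le\kappa\int|\nabla_T\eta|\,dx\quad\text{for all }0\le\eta\in W_0^{1,1}(B_2), \tag{3.7}$$

*and $\int_{B_1}|j-c|^2\le\kappa$ for some $c\in\mathbb R^3$.*

PROOF. By (3.5), $\mathcal H^2(\Sigma_t\cap P\cap B_r)\le Cr^2$ for $r\le R/2$. A logarithmic cutoff in the first inequality of (3.5) then gives $\int_{\Sigma_t\cap B_2}|K|^2\le C/\log R$. For $0\le\eta\in C_c^1(B_2)$, the Cauchy–Schwarz inequality and (3.6) yield

$$\int_{\Sigma_t}\eta w|K|\le\frac C{\sqrt{\log R}}\int_{\Sigma_t}\big(w|\nabla_T\eta|+\eta w|K|\big).$$

For large $R$ we absorb the last term and integrate in $t$. This proves (3.7), first for smooth $\eta$ and then by density.

Suppose that the second assertion fails for fields $j_n$ with $R_n\to\infty$ and $\varepsilon_n\to0$. By (3.7) after rescaling, $\operatorname{curl}q_n\to0$ in $L^1_{\rm loc}(\mathbb R^3)$. Since the $q_n$ are bounded, interpolation shows that this convergence also holds in $H^{-1}_{\rm loc}$. Moreover, $|q_n-j_n|\le\varepsilon_n$.

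A weak limit of $j_n$ is thus bounded, divergence-free and curl-free in $\mathbb R^3$, so it is constant. The div-curl lemma [19] makes the convergence strong in $L^2_{\rm loc}$, which is a contradiction. $\square$

We now pass from mean bounds to pointwise bounds.

**Lemma 3.4** *Assume (3.7) with $\kappa\le1$. Let either $s=v$ and $0<\ell'<\ell<1$, or $s=q\cdot e$ with $|e|=1$ and $\frac12\le\ell'<\ell<1$. If $\int_{B_1\cap\{s<\ell\}}(1+|K|)$ is small enough in terms of $\ell-\ell'$, then $s\ge\ell'$ a.e. in $B_{1/2}$.*

PROOF. Fix $x\in B_{1/2}$, and for $r\le1/2$ put

$$Z(r,\ell)=r^{-3}\int_{B_r(x)\cap\{s<\ell\}}(1+r|K|).$$

We claim that, for admissible levels $\ell-h<\ell$,

$$Z(r/8,\ell-h)\le Ch^{-2}Z(r,\ell)^{5/4}\quad\text{if }Z(r,\ell)\le1. \tag{3.8}$$

By scaling we may take $B_r(x)=B_1$, and we write $Z=Z(1,\ell)$. Put $F=|\nabla v|$ in the first case and $F=(N\nabla s\cdot\nabla s)^{1/2}$ in the second. We first show that

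$$\int_{B_{1/2}\cap\{s<\ell\}}F^2\le CZ. \tag{3.9}$$

If $s=v$, we test (3.1) with $\eta^2f$, where $f=(\ell-v)_+$. This gives

$$\int M\nabla f\cdot\nabla(\eta^2f)\le-\ell\int K\cdot\nabla\eta^2,$$

and (3.9) follows.

If $s=q\cdot e$, let $\chi=1$ on $[0,\ell)$, $\chi=1/4$ on $[-1,0)$ and $\chi=0$ elsewhere. Set

$$f=\int_s^1\chi(t)\,dt,\qquad g=\int_s^1t\chi(t)\,dt.$$

Since $\ell\ge1/2$, we have $g\ge0$, and so $\int K\cdot\nabla(\eta^2g)\le0$. Also,

$$sK\cdot\nabla(\eta^2f)=K\cdot\nabla(\eta^2g)+(sf-g)K\cdot\nabla\eta^2.$$

Testing (3.2) with $\eta^2f$ therefore gives

$$\int\eta^2\chi(s)F^2\le\int\big(fN\nabla s+(sf-g)K\big)\cdot\nabla\eta^2,$$

and (3.9) follows again.

In both cases $|\nabla s|\le CF+|K|$ and $|\nabla_Ts|\le CF$. Let $E=B_{1/4}\cap\{s<\ell-h/2\}$. The $W^{1,1}$ Sobolev inequality, applied to a cutoff times $\min\{1,2(\ell-s)_+/h\}$, gives $|E|\le C(Z/h)^{3/2}$. Next, (3.7) applied to a cutoff times $\min\{1,2(\ell-h/2-s)_+/h\}$ gives

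$$\int_{B_{1/8}\cap\{s<\ell-h\}}|K|\le C|E|+Ch^{-1}|E|^{1/2}Z^{1/2}.$$

These two bounds prove (3.8).

We iterate (3.8) with $r_i=8^{-i}/2$ and $h_i=2^{-i-1}(\ell-\ell')$. If the initial value of $Z$ is small, the iterates tend to zero. Hence $\{s<\ell'\}$ has lower density zero at every point of $B_{1/2}$, and so it is null there. $\square$

**Lemma 3.5** *For each $\tau\in(0,1)$ there are $R$ and $\varepsilon_0>0$ with the following property. If $j$ is a model field on $B_R$ and $\varepsilon\le\varepsilon_0$, then either $P\cap B_{1/2}$ is null, or $|q-e|\le\tau$ a.e. in $B_{1/2}$ for some unit vector $e$.*

PROOF. Let $b=\tau^2/8$. By Lemma 3.3 we can make $\int_{B_1}(|K|+|j-c|^2+|q-c|^2)$ as small as we wish.

If $|c|<1-b$, then $\{v<b/4\}\cap B_1$ has small measure, and Lemma 3.4 gives $v\ge b/8$ in $B_{1/2}$. Otherwise put $e=c/|c|$. Then $\{q\cdot e<1-2b\}\cap B_1$ has small measure. Lemma 3.4 gives $q\cdot e\ge1-4b$ in $B_{1/2}$, and hence $|q-e|^2\le8b$. $\square$

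## 4 The Hölder estimate

We begin with the two-phase inequality that determines the exponent.

**Lemma 4.1** *Let $U\in H^1(B_1)$ and $g\in H^1(D_1)$ be non-negative and subharmonic, and suppose that $U(x',0)g(x')=0$ a.e. Then, for $\theta\le1/4$,*

$$\langle U\rangle_{B_\theta}\,\langle g\rangle_{D_\theta}\le C\theta\,\|U\|_{L^1(B_1)}\|g\|_{L^1(D_1)}.$$

PROOF. Normalize both norms to 1, so that $U$ and $g$ are bounded by $C$ at radii up to $3/4$. Let $h_1(s)$ and $h_2(s)$ be the means of $U^2$ and $g^2$ over the sphere and the circle of radius $e^s$. Both are non-decreasing. In this proof, $\langle\cdot\rangle$ denotes these means and $\nabla_S$ the angular gradient.

Let $\gamma_1(s)$ and $\gamma_2(s)$ be the largest numbers in $\{0,\frac12,1\}$ for which

$$\langle|\nabla_SU|^2\rangle\ge\gamma_1(\gamma_1+1)h_1,\qquad\langle|\nabla_Sg|^2\rangle\ge\gamma_2^2h_2.$$

For a.e. $s$, the function $g$ is continuous on the circle, and the trace of $U$ vanishes where $g>0$. There are three cases.

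*Case 1.* $g$ has no zero. Then $U$ vanishes on the equator, and $\gamma_1=1$.

*Case 2.* $g$ has a zero and is positive on some open half-circle. The zero gives $\gamma_2\ge1/2$. The sphere slit along a half-equator has first Dirichlet eigenvalue $3/4$, with eigenfunction $\operatorname{Re}(x_1+i|x_3|)^{1/2}$ up to rotation. Hence $\gamma_1\ge1/2$.

*Case 3.* Every arc of $\{g>0\}$ is shorter than $\pi$. Then $\gamma_2=1$.

In all cases $\gamma_1+\gamma_2\ge1$.

Put $s_0=\log\theta$ and $s_1=\log\frac12$. From $\Delta U^2\ge2|\nabla U|^2$ we have, in distributions,

$$(h_1'+h_1)'\ge2\big\langle U_s^2+\gamma_1(\gamma_1+1)U^2\big\rangle\ge2\gamma_1(h_1'+h_1).$$

The non-decreasing function $h_1'+h_1$ is at most $C$ at $s_1$. Thus $h_1(s_0)\le C\exp(-2\int_{s_0}^{s_1}\gamma_1)$.

Similarly, $h_2''\ge\max\{2\gamma_2h_2',\,2\gamma_2^2h_2\}$. We claim that $h_2(s_0)\le C\exp(-2\int_{s_0}^{s_1}\gamma_2)$. This is clear if the integral is at most 1. Otherwise choose $s_*$ with $\int_{s_0}^{s_*}\gamma_2=1$. Since $2\gamma_2^2\ge\gamma_2$, we have $h_2'(s_*)\ge h_2(s_0)$. The claim then follows from

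$$C\ge h_2'(s_1)\ge h_2'(s_*)\exp\Big(2\int_{s_*}^{s_1}\gamma_2\Big).$$

Multiplying the two bounds gives $h_1(s_0)h_2(s_0)\le C\theta^2$. The lemma follows from the monotonicity of $h_1$ and $h_2$. $\square$

For small $\tau$, let $\mathcal C_\tau$ be the class of model fields on $B_1$ with $\varepsilon\le\tau$ and $|q-e_3|\le\tau$. For such fields, $\partial_3\phi\ge1/2$ and $|\nabla'\phi|\le2\tau\,\partial_3\phi$. Each level surface meeting $B_{1/16}$ is therefore a graph $x_3=Y_t(x')$ over $D_{1/2}$, with $|\nabla Y_t|\le2\tau$.

Put $w_t(x')=w(x',Y_t(x'))$, and identify $\sigma_t$ with its projection onto the plane. By (3.4) and Lemma 3.2, for a.e. such $t$ we have $w_t\in H^1(D_{1/2})$ and

$$-\operatorname{div}(b_t\nabla w_t)=\sigma_t,\qquad|b_t-I|\le C\tau, \tag{4.1}$$

where $b_t$ is the Laplace–Beltrami coefficient matrix of the graph. We write

$$V(\rho)=\langle v\rangle_{B_\rho},\qquad W_t(\rho)=\langle w_t\rangle_{D_\rho},\qquad G_t(\rho)=1-W_t(\rho).$$

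**Lemma 4.2** *There is an absolute constant $C_0$ with the following property. For each $\theta\le1/16$ there is $\tau_0\in(0,1)$ such that, if $j\in\mathcal C_{\tau_0}$, $\rho\le1/16$ and $\rho^{-1}\int_{B_\rho}Q\le\tau_0V(\rho)$, then*

$$V(\theta\rho)\,G_t(\theta\rho)\le C_0\theta\,V(\rho)\,G_t(\rho)\quad\text{for a.e. }t\in\phi(B_{\theta\rho}).$$

PROOF. Suppose not, and take counterexamples with $\tau_0\to0$. We choose the levels so that (4.1) holds and the trace of $v$ agrees with its pointwise values. Rescale to $\rho=1$ and put $U_n=v/V(1)$ and $g_n=(1-w_t)/G_t(1)$. Both denominators are non-zero in a counterexample.

By (3.1), (4.1), E2 and E3, both sequences are bounded in $W^{1,4/3}_{\rm loc}$, and $g_n$ is locally uniformly bounded. Subsequences converge in $L^1_{\rm loc}$ to non-negative subharmonic functions $U$ and $g$. These are locally bounded and hence lie in $H^1_{\rm loc}$. The graphs $Y_n$ converge uniformly to a constant $h$ with $|h|\le\theta$.

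The functions $U_n(x',x_3+Y_n(x'))$ are bounded in $W^{1,4/3}(B_{3/4})$. Their traces on $x_3=0$ therefore converge in $L^1(D_{1/2})$, and so $U(x',h)g(x')=0$. We apply Lemma 4.1 in the ball of radius $1/2$ about $(0,h)$, with inner radius $2\theta$. It gives $\langle U\rangle_{B_\theta}\langle g\rangle_{D_\theta}\le C\theta$ with an absolute $C$. This is a contradiction if $C_0>C$. $\square$

**Lemma 4.3** *Let $\alpha\in(0,1/2)$. There are $\tau_0,d_0,C>0$ and $p>1$, depending only on $\alpha$, with the following property. If $j\in\mathcal C_{\tau_0}$, $d\le d_0$, $m>0$ and*

$$\rho^{-1}\int_{B_\rho}Q\le m^2(\rho/d)^{2\alpha}\quad\text{for }d\le\rho\le\tfrac1{16}, \tag{4.2}$$

*then $d^{-2}\int_{B_d}|K|\le C(d^\alpha+m^p)$.*

PROOF. Put $\delta=(\frac12-\alpha)/4$ and $E_t(\rho)=\langle|\nabla w_t|\rangle_{D_\rho}$. In $D_\rho$, split $w_t$ into a solution of the homogeneous equation and the potential of $\sigma_t$. By E1 and by E4 with exponent $4/\delta$,

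$$E_t(\theta\rho)\le C_1\theta^{-\delta/2}E_t(\rho)+C_\theta\,\sigma_t(D_\rho)/\rho. \tag{4.3}$$

Fix $\theta\le1/16$ so that $C_1\theta^{\delta/2}\le1$ and $C_0\theta^\delta\le1$. Then take $\tau_0$ small enough for (4.3) and Lemma 4.2, and put $d_0=\theta/16$. Constants may now depend on $\theta$ and $\tau_0$.

Let $\rho_i=d\theta^{-i}$, let $n$ be the last index with $\rho_n\le1/16$, and let $T=\phi(B_d)$. For $t\in T$, the graph of $Y_t$ over $D_{\rho_i}$ lies in $B_{3\rho_i}$.

*Step 1: reduction to the measures $\sigma_t$.* By E2 and (3.3),

$$W_t(\rho_i)\le CW_t(d),\qquad\int_TW_t(d)\,dt\le Cd. \tag{4.4}$$

E2 also gives $E_t(\rho_{n-1})\le CW_t(d)$. Define

$$s_i=\rho_i^{-1}\int_T\sigma_t(D_{\rho_i})\,dt.$$

Iterating (4.3) and using (3.3), we obtain

$$d^{-2}\int_{B_d}|K|\le C\int_TE_t(d)\,dt\le Cd^{1-\delta}+C\sum_{i<n}(\rho_i/d)^\delta s_i. \tag{4.5}$$

*Step 2: two bounds for $s_i$.* Put

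$$V_i=V(\rho_i),\qquad\Gamma_i=\sup_{t\in T}G_t(\rho_i)\le1,\qquad\mu_i=m^2(\rho_i/d)^{2\alpha}.$$

Applying E3 to $-w_t$ and to $1-w_t$, and recalling that $W_t+G_t=1$, we get

$$\sigma_t(D_{\rho_i})\le C\min\{W_t(\rho_{i+1}),G_t(\rho_{i+1})\}\le2CW_t(\rho_{i+1})G_t(\rho_{i+1}).$$

On the other hand, $\rho_is_i\le\sigma(B_{3\rho_i})$, and we can apply E3 to (3.1). In view of (4.4), these observations give

$$s_i\le C\frac d{\rho_i}\Gamma_{i+1},\qquad s_i\le C(V_{i+1}+\mu_{i+1}). \tag{4.6}$$

*Step 3: use of the product inequality.* Fix $i<n$. Let $l$ be the first index in $\{i+1,\dots,n\}$ with $\mu_l>\tau_0V_l$, and put $l=n$ if there is none. Lemma 4.2 applies at the radii $\rho_{i+2},\dots,\rho_{l-1}$. Also, $V_{l-1}\le\theta^{-3}V_l$, and $\mu_{i+1}\le V_{i+1}$ unless $l=i+1$. Hence

$$(V_{i+1}+\mu_{i+1})\,\Gamma_{i+1}\le C(\rho_i/\rho_l)^{1-\delta}(V_l+\mu_l).$$

Put $X=\rho_l/d$. The product of the two bounds in (4.6), and the second bound alone, give respectively

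$$s_i^2\le CX^{\delta-1}(V_l+\mu_l),\qquad s_i\le CX^3(V_l+\mu_l).$$

If $\mu_l\le\tau_0V_l$, then $l=n$, $V_l+\mu_l\le1$, and $X$ is comparable to $1/d$. Hence $X^{2\delta}s_i\le Cd^\alpha$.

Otherwise $V_l+\mu_l\le Cm^2X^{2\alpha}$, and so

$$X^{2\delta}s_i\le C\min\{mX^{-\delta},\,m^2X^4\}\le Cm^p,\qquad p=1+\frac\delta{4+\delta}.$$

Since $X\ge\rho_i/d$, in both cases $(\rho_i/d)^\delta s_i\le C\theta^{i\delta}(d^\alpha+m^p)$. Substituting this in (4.5) completes the proof. $\square$

**Theorem 4.1** *For each $\alpha\in(0,1/2)$ there are $C$ and $\varepsilon_0>0$ such that every model field on $B_1$ with $\varepsilon\le\varepsilon_0$ satisfies $[j]_{\alpha,B_{1/2}}\le C$.*

PROOF. We first treat the class $\mathcal C_\tau$. Define

$$\omega(r)=\sup_{j\in\mathcal C_\tau}\ \inf_{c\in\mathbb R^3}\langle|j-c|\rangle_{B_r}\le2\tau.$$

The class is preserved when we restrict to a smaller ball and rescale. Hence $\omega$ is non-decreasing, and the mean oscillation on any ball $B_s(x)\subset B_{1/2}$ is at most $\omega(2s)$. The John–Nirenberg inequality [16] and Lemma 3.1(ii) give

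$$\inf_c\langle|j-c|^2\rangle_{B_r}\le C\omega(8r)^2,\qquad\rho^{-1}\int_{B_\rho}Q\le C\omega(16\rho)^2 \tag{4.7}$$

for $r\le1/8$ and $\rho\le1/16$.

We have

$$-\Delta j=\operatorname{curl}(\operatorname{curl}q)+\operatorname{curl}\operatorname{curl}(j-q).$$

Here $|\operatorname{curl}q|=|K|$, and $j-q$ is a $2\tau$-Lipschitz function of $j$. We represent both terms in $B_d$ by Newtonian potentials, estimating the first in $L^1$ and the second in $L^2$. It follows that $j$ differs in $B_d$ from a harmonic field by a field whose mean modulus is at most $Cd^{-2}\int_{B_d}|K|+C\tau\omega(8d)$. Therefore, for $\vartheta\le1/2$ and $d\le d_0$,

$$\inf_c\langle|j-c|\rangle_{B_{\vartheta d}}\le C\vartheta\,\omega(d)+C\vartheta^{-3}\Big(d^{-2}\int_{B_d}|K|+\tau\omega(8d)\Big). \tag{4.8}$$

Fix $r_0>0$ and let $A_0=\sup_{r_0\le r\le1}\omega(r)/r^\alpha<\infty$. Choose $r\in[r_0,1]$ with $\omega(r)\ge A_0r^\alpha/2$, and put $d=r/\vartheta$.

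If $d>d_0$, then $A_0\le4(\vartheta d_0)^{-\alpha}$. Otherwise, by (4.7), every field in the class satisfies (4.2) with

$$m=CA_0d^\alpha\le C\vartheta^{-\alpha}\tau.$$

We insert Lemma 4.3 in (4.8), take the supremum over the class and divide by $d^\alpha$. This yields

$$\tfrac12\vartheta^\alpha A_0\le C\vartheta A_0+C\vartheta^{-3}\big(1+(m^{p-1}+\tau)A_0\big).$$

Choosing first $\vartheta$ and then $\tau$ small, we bound $A_0$ independently of $r_0$. Thus $\omega(r)\le Cr^\alpha$. By Campanato's criterion [15, Chapter 2], $[j]_{\alpha,B_{1/4}}\le C$ for all $j\in\mathcal C_\tau$.

For a general model field, we apply Lemma 3.5 with this $\tau$, after rescaling, at each point of $B_{1/2}$. In the second alternative the estimate just proved applies after a rotation. In the first, $K=0$, and (3.2) is a linear equation with $|N-I|\le C\varepsilon$. Then Caccioppoli's inequality and E4 with exponent 6 give a $C^{0,1/2}$ bound. In either case we have the desired estimate on a ball of fixed radius. Since $|j|\le1$, the theorem follows. $\square$

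## 5 Convergence

We now return to Problems 1.1 and 2.1. We make one of the following assumptions.

**A1.** $a=0$ and $0<\alpha<1/2$.

**A2.** $a\in C^{0,\beta}(\bar\Omega)$ for some $\beta\in(0,1]$, and $0<\alpha<\beta/(4+2\beta)$.

**Theorem 5.1** *Assume A1 or A2, and let $\Omega'\Subset\Omega$. There are $C$ and $\varepsilon_0>0$, independent of $u_0$, $\lambda$ and $k$, such that for $\lambda^{-k}\le\varepsilon_0$,*

$$[j]_{\alpha,\Omega'}+[j_\lambda]_{\alpha,\Omega'}\le C,\qquad\|j-j_\lambda\|_{L^\infty(\Omega')}\le C\lambda^{-2\alpha k/(2\alpha+3)}.$$

PROOF. Let $B=B_r(x)\Subset\Omega$, and take $j_0=j_\lambda$ in Lemma 2.1. An element of $\mathcal K_B$ differs from $j_\lambda$ by a field which, extended by zero, is divergence-free in $\mathbb R^3$. Such a field is the curl of an $H^1$ field supported in a slightly larger ball. Hence every element of $\mathcal K_B$, extended by $j_\lambda$, belongs to $\mathcal K$.

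We add the variational inequalities for $j_\lambda$ and $\hat j$ and use $\int_B(j_\lambda-\hat j)=0$. This gives

$$\|j_\lambda-\hat j\|_{L^2(B)}\le2\|a-a(x)\|_{L^2(B)}.$$

If $a=0$, then $j_\lambda=\hat j$, and Lemma 2.1 and Theorem 4.1 give $[j_\lambda]_{\alpha,B_{r/2}(x)}\le Cr^{-\alpha}$. The case $\varepsilon=0$ proves Theorem 1.1(i).

Under A2, for any $\alpha_0<1/2$ and $\rho\le r/2$ we get instead

$$\inf_c\langle|j_\lambda-c|\rangle_{B_\rho(x)}\le C(\rho/r)^{\alpha_0}+C(r/\rho)^{3/2}r^\beta.$$

Choose $r$ so that $(\rho/r)^{\alpha_0+3/2}=r^\beta$. Campanato's criterion then gives the exponent $\alpha_0\beta/(\alpha_0+\frac32+\beta)$, which tends to $\beta/(4+2\beta)$ as $\alpha_0\uparrow1/2$.

Finally, we test Problem 1.1 with $j_\lambda$ and Problem 2.1 with $j$. Since $|\nabla\Phi(\xi)-\xi|\le\varepsilon$, adding the two inequalities gives

$$\|j-j_\lambda\|_{L^2(\Omega)}\le|\Omega|^{1/2}\varepsilon. \tag{5.1}$$

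Averaging over $B_\rho(x)$, we find $|j-j_\lambda|(x)\le C\rho^\alpha+C\varepsilon\rho^{-3/2}$. The choice $\rho=\varepsilon^{2/(2\alpha+3)}$ completes the proof. $\square$

**Remark 5.1** *The proof of (5.1) applies equally to a discrete feasible set, such as the curls of feasible edge element fields. Let $e_h$ be the $L^2$ error of the unpenalized discrete solution, and suppose that $e=e_h+\lambda^{-k}$ is small. Under A1 or A2, the mean of the discrete penalty solution over the ball of radius $e^{2/(2\alpha+3)}$ about $x\in\Omega'$ is within $Ce^{2\alpha/(2\alpha+3)}$ of $j(x)$. The constant does not depend on the mesh.*

## 6 An example

In this section we prove Theorem 1.1(ii). We start from a harmonic function and continue its level surfaces across the free boundary as catenoids.

Put $r=|x'|$ and $\Lambda(r)=\log(1/r)$. For $x_3\ge0$ define

$$\psi=x_3+\frac{r^2}4-\frac{x_3^2}2+\frac1\pi\operatorname{Re}\int_0^\pi z^3\log z\,d\vartheta,\qquad z=x_3+ir\cos\vartheta.$$

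The integral is an average of harmonic functions over rotations about the $x_3$-axis. Thus $\psi$ is harmonic for $x_3>0$, and it is $C^2$ up to the plane $x_3=0$. The second derivatives of the integral are $O(|x|\Lambda(|x|))$. For $0\le x_3\le r$, writing $\log z=\log r+\log(z/r)$ gives $\psi_{3r}=3r\Lambda(r)+O(r)$.

*The free boundary.* Let $b=\frac12(|\nabla\psi|^2-1)$. Then $b(0)=0$, and $b_3\to-1$ as $x\to0$. For $0\le x_3\le r$ we have $b_r\sim3r\Lambda(r)$. Hence, near the origin, $|\nabla\psi|<1$ exactly above a graph $x_3=\zeta(r)$, where

$$\zeta(r)\sim\tfrac32r^2\Lambda(r),\qquad\zeta'(r)\sim3r\Lambda(r).$$

*The catenoids.* Put $c(s)=s\,\psi_r(s,\zeta(s))$, so that $c\sim s^2/2$ and $c'\sim s$. For $0<s\le r\le r_0$, with $r_0$ small, define

$$Y(r,s)=\zeta(s)-\int_s^r\frac{c(s)}{\sqrt{\rho^2-c(s)^2}}\,d\rho.$$

The surface $x_3=Y(r,s)$ is part of a catenoid. Its upward unit normal has radial component $c(s)/r$, and it equals $\nabla\psi$ at $r=s$. Moreover,

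$$Y_s=\zeta'+\frac c{\sqrt{s^2-c^2}}-c'\int_s^r\frac{\rho^2\,d\rho}{(\rho^2-c^2)^{3/2}}.$$

Consequently, uniformly in $r$ as $s\to0$,

$$(2+o(1))\,s\Lambda(s)\le Y_s\le(3+o(1))\,s\Lambda(s). \tag{6.1}$$

Also, $Y(r,s)\to0$ as $s\to0$. The catenoids therefore foliate the layer $0<x_3\le\zeta(r)$.

*The solution.* On a small ball $\Omega$ about the origin, define

- $\phi=\psi$ above the layer;
- $\phi=\psi(s,\zeta(s))$ on the catenoid with parameter $s$;
- $\phi=x_3$ for $x_3\le0$.

This function is continuous. In the layer,

$$|\nabla\phi|=\frac{n(s,s)}{n(r,s)},\qquad n(r,s)=Y_s\sqrt{1-c^2/r^2}.$$

Differentiation gives $n_r\le-s/(2r)+Cs^4/r^3<0$. Together with (6.1), this shows that $1\le|\nabla\phi|\le2$ in the layer. In particular, $\phi$ is Lipschitz.

Let $j=\nabla\phi/\max\{1,|\nabla\phi|\}$. In the three regions it equals $\nabla\psi$, the unit normal of the catenoids, and $e_3$, respectively. It is continuous across the interfaces. By (6.1) we have $|\nabla(c(s))|\le Cc'/Y_s\le C$ in the layer, so $j$ is locally Lipschitz away from the origin.

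The field $j$ is divergence-free in each region, because $\psi$ is harmonic and catenoids are minimal. Hence it is divergence-free in $\Omega$, and $j=\operatorname{curl}u_0$ for some $u_0\in H^1(\Omega)^3$.

For these data and any $\tilde j\in\mathcal K$, we have $\int_\Omega\nabla\phi\cdot(\tilde j-j)=0$. Since $j$ is the projection of $\nabla\phi$ onto the unit ball, we also have $(\nabla\phi-j)\cdot(\tilde j-j)\le0$. Thus $j$ solves Problem 1.1 with $a=0$.

Finally, the points $(s,0,\zeta(s))$ and $(s,0,0)$ are at distance $d\sim\frac32s^2\Lambda(s)$. The values of $j$ at these points differ by at least

$$\frac{c(s)}s\sim\frac s2\ \ge\ C^{-1}\Big(\frac d{\log(1/d)}\Big)^{1/2}.$$

This excludes every Hölder exponent greater than $1/2$ and completes the proof of Theorem 1.1. $\square$

## 7 Conclusion

For the three-dimensional problem with the constraint $|\operatorname{curl}u|\le1$ and no load, we have shown that $1/2$ is the supremum of the interior Hölder exponents valid for the curls of all solutions. The estimates are uniform in the penalty parameters once $\lambda^{-k}$ is small, and they give pointwise exponential convergence of the power penalty approximation.

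We have not decided whether the exponent $1/2$ is attained. We also do not claim that the exponents obtained for non-zero loads, or the penalty rate in Theorem 5.1, are optimal.

## References

[1] H.W. Alt, L.A. Caffarelli and A. Friedman, Variational problems with two phases and their free boundaries, *Trans. Amer. Math. Soc.*, **282**, 431–461 (1984).

[2] J.-F. Babadjian and G.A. Francfort, Continuity equation and characteristic flow for scalar Hencky plasticity, arXiv:2005.07612.

[3] J.-F. Babadjian and G.A. Francfort, Uniqueness, regularity and characteristic flow for a non strictly convex singular variational problem, arXiv:2312.01849.

[4] J.W. Barrett and L. Prigozhin, A quasi-variational inequality problem in superconductivity, *Math. Models Methods Appl. Sci.*, **20**, 679–706 (2010).

[5] A. Bensoussan and J. Frehse, *Regularity Results for Nonlinear Elliptic Systems and Applications*, Springer (2002).

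[6] H. Brezis and G. Stampacchia, Sur la régularité de la solution d'inéquations elliptiques, *Bull. Soc. Math. France*, **96**, 153–180 (1968).

[7] L.A. Caffarelli and N.M. Rivière, The Lipschitz character of the stress tensor, when twisting an elastic plastic bar, *Arch. Rational Mech. Anal.*, **69**, 31–36 (1979).

[8] R.J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, *Invent. Math.*, **98**, 511–547 (1989).

[9] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland (1976).

[10] H. Federer, *Geometric Measure Theory*, Springer (1969).

[11] D. Fischer-Colbrie and R. Schoen, The structure of complete stable minimal surfaces in 3-manifolds of non-negative scalar curvature, *Comm. Pure Appl. Math.*, **33**, 199–211 (1980).

[12] S. Friedland and W.K. Hayman, Eigenvalue inequalities for the Dirichlet problem on spheres and the growth of subharmonic functions, *Comment. Math. Helv.*, **51**, 133–161 (1976).

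[13] M. Fuchs and G. Seregin, *Variational Methods for Problems from Plasticity Theory and for Generalized Newtonian Fluids*, Lecture Notes in Mathematics 1749, Springer (2000).

[14] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer (1983).

[15] E. Giusti, *Direct Methods in the Calculus of Variations*, World Scientific (2003).

[16] F. John and L. Nirenberg, On functions of bounded mean oscillation, *Comm. Pure Appl. Math.*, **14**, 415–426 (1961).

[17] W. Littman, G. Stampacchia and H.F. Weinberger, Regular points for elliptic equations with discontinuous coefficients, *Ann. Scuola Norm. Sup. Pisa (3)*, **17**, 43–77 (1963).

[18] N.G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, *Ann. Scuola Norm. Sup. Pisa (3)*, **17**, 189–206 (1963).

[19] F. Murat, Compacité par compensation, *Ann. Scuola Norm. Sup. Pisa (4)*, **5**, 489–507 (1978).

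[20] J.F. Rodrigues and L. Santos, Variational and quasi-variational inequalities with gradient type constraints, arXiv:1809.02059.

[21] S. Wang, A penalty approach to a discretized double obstacle problem with derivative constraints, *J. Glob. Optim.*, **62**, 775–790 (2015).
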